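# Universal lower bounds for equivariant density estimates in $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider any density estimate $f_n$ that commutes with the affine maps of $\mathbb R^d$ and uses $n\ge d$ independent observations. We prove that, for every density $f$,

$$E\int|f_n-f|\ge\frac{d}{147\,n},$$

and that the order $d/n$ cannot be improved. If $f$ is fixed and its gradient is a measure with $\int(1+|x|)\,|Df|<\infty$, then $\liminf nE\int|f_n-f|\ge\frac12d(d+3)\log2$, which is sharp to within a factor of three. For the same densities and all estimates that commute with translations,

$$\liminf_{n\to\infty}\,nE\int|f_n-f|\ge d(d+1)\left(1-2^{-1/d}\right),$$

and this constant is attained at the uniform density on a simplex. The first bound comes from a minimax inequality for linear regression that holds for all designs of full rank and all noise densities.

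**Keywords:** density estimation, $L_1$ error, equivariance, inequalities, nonregular regression, Poisson hyperplanes.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$. An estimate is a measurable function $f_n(x)=f_n(x;X_1,\dots,X_n)$ that is integrable in $x$. It need not be nonnegative or integrate to one. For an affine bijection $T$, put $Tg(x)=g(T^{-1}x)/|\det T|$. We call $f_n$ *affine equivariant* if, for each $T$ and almost every sample,

$$f_n(\,\cdot\,;TX_1,\dots,TX_n)=Tf_n(\,\cdot\,;X_1,\dots,X_n).$$

It is *translation equivariant* if this holds for translations. Examples of the first kind are the log-concave maximum likelihood estimate and the kernel estimate with a spherical kernel applied to sphered data. The second kind includes every kernel estimate whose kernel and smoothing factor are chosen from the differences $X_i-X_j$. Our first result is

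**Theorem 1.** *Let $n\ge d\ge1$. For every density $f$ and every affine equivariant estimate,*

$$E\int|f_n-f|\ge\frac d{147\,n},\qquad P\left(\int|f_n-f|\le\frac d{300\,n}\right)\le e^{-d/22}.$$

*For $n\ge d+2$, the infimum of $E\int|f_n-f|$ over all such $f$ and $f_n$ is at most $(d+1)/(n+1)$.*

Devroye (1989) proved that on the line, a kernel estimate with nonrandom kernel and smoothing factor has expected error at least $1/\sqrt{528n}$, whatever $f$ may be. Devroye and Penrod (1984) had obtained an asymptotic bound of order $n^{-2/5}$ for a class of nonnegative kernels. Such results cover all densities and one method. As Devroye points out, minimax bounds cover all methods and one unfavorable density. Theorem 1 covers all densities and all methods that do not depend on the choice of coordinates, including methods designed for the shape of $f$. Some restriction is needed to exclude $f_n\equiv f$.

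The densities that we use to attain the order $d/n$ depend on $n$. In Section 3 we fix $f$, assume that $\int(1+|x|)|Df|<\infty$, and let $n$ grow. The affine bound then rises to the order $d^2/n$, and for translation equivariant estimates we find the best constant in every dimension. Both facts follow from one inequality. In a family with $p$ parameters that is differentiable in the sense of measures, the local minimax $L_1$ error is asymptotically at least $p(p+1)(1-2^{-1/p})/n$.

The two-point method of Le Cam (1973) gives a bound of order $1/n$ in any location family; see Compton and Valiant (2025) on when two-point rates can be attained. It gives no growth in $d$, and the usual ways of gaining a dimension factor meet obstacles here. The Kullback–Leibler divergences in Fano's inequality may be infinite. In a regression on $p$ normal covariates with uniform noise, a $p$-dimensional cube as in Assouad (1983) has typical distances of order $\sqrt p/n$, whereas we need $p/n$.

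Mourtada (2022) has lower bounds for all random designs under normal noise, and Yi and Neykov (2024) study uniform noise. Kubokawa, Marchand and Strawderman (2014) treat equivariant density estimation in given location families, and Chen and Cherapanamjeri (2023) study the cost of affine equivariance in estimating a mean. We know of no earlier $L_1$ bound for all equivariant estimates that grows with the dimension and holds at every density.

## 2. Proof of Theorem 1

We work in a regression model. The pairs $(Z_i,Y_i)$, $1\le i\le n$, are independent. The vector $Z_i\in\mathbb R^p$ has law $Q_i$, which may be a point mass, and $Z_1,\dots,Z_n$ span $\mathbb R^p$ almost surely. Given $Z_i=z$, the density of $Y_i$ is

$$g_{i,\theta}(z,y)=g_i(y-\langle\theta,z\rangle\mid z),\qquad\theta\in\mathbb R^p,$$

where the conditional densities $g_i$ are known and arbitrary. Functions with index $i$ are integrated against $Q_i(dz)\,dy$.

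**Proposition 1.** *There is a normal prior for $\theta$ under which, for all estimates $\hat g_1,\dots,\hat g_n$, the loss $L=\sum_i\int|\hat g_i-g_{i,\theta}|$ satisfies*

$$E\,e^{-40L/3}\le e^{-p/11}.$$

The proof uses the inequality of Brascamp and Lieb (1976) in the form given by Ball (1989).

**Lemma 1.** *Let $G$ be a standard normal vector and $N$ a standard normal variable. If the unit vectors $u_j$ and weights $w_j>0$ satisfy $\sum_jw_ju_ju_j^T\preceq I$, then for all measurable $F_j\ge0$,*

$$E\prod_jF_j(\langle u_j,G\rangle)^{w_j}\le\prod_j\big(EF_j(N)\big)^{w_j}.\qquad\square$$

The usual statement has Lebesgue measure and $\sum w_ju_ju_j^T=I$. To get the one above, add directions with $F_j\equiv1$ and multiply each $F_j$ by the normal density.

We first write the distance $\Omega(v)=\sum_i\int|g_{i,\theta+v}-g_{i,\theta}|$ as a Fourier integral. Fix $i$ and $z$, and let $A_u=\{y:g_i(y\mid z)>u\}$. By Plancherel's theorem,

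$$\sigma_i(t\mid z)=\frac1{2\pi}\int_0^\infty\big|\widehat{1_{A_u}}(t)\big|^2\,du$$

is a probability density in $t$, and

$$\int|g_i(y-a\mid z)-g_i(y\mid z)|\,dy=\int_0^\infty\|1_{A_u+a}-1_{A_u}\|_2^2\,du=2\int(1-\cos ta)\,\sigma_i(t\mid z)\,dt.$$

Let $\tau_i$ have conditional density $\sigma_i(\cdot\mid Z_i)$, and let $\mu$ be the sum of the laws of the vectors $\tau_iZ_i$. Then

$$\Omega(v)=2\int\big(1-\cos\langle\xi,v\rangle\big)\,\mu(d\xi).\tag{1}$$

Almost surely the $\tau_i$ are nonzero and the $Z_i$ span $\mathbb R^p$. Hence

$$\mu(\mathbb R^p\setminus V)\ge p-\dim V\quad\text{for every linear subspace }V.\tag{2}$$

The covariance of the prior will be an M-functional of scatter of $\mu$, in the sense of Maronna (1976) and Kent and Tyler (1991). We include a proof that it exists.

**Lemma 2.** *For $0<\beta<1$, there is a positive definite matrix $\Sigma$ with*

$$M(\Sigma):=\int\frac{2\xi\xi^T}{2+\xi^T\Sigma\xi}\,\mu(d\xi)=\beta\Sigma^{-1}.$$

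**Proof.** The matrix $M(\Sigma)$ is positive definite by (2), and it decreases as $\Sigma$ increases. By dominated convergence, $\varepsilon M(\varepsilon I)\preceq\beta I$ for small $\varepsilon$. Put $\Sigma_0=\varepsilon I$ and $\Sigma_{k+1}=\beta M(\Sigma_k)^{-1}$. By induction this sequence increases, so

$$\Sigma_k^{1/2}M(\Sigma_k)\Sigma_k^{1/2}\preceq\beta I.$$

Suppose that it is unbounded. Along a subsequence, $\Sigma_k/\|\Sigma_k\|$ tends to a matrix $\Gamma$ of rank $r\ge1$. If $\Pi$ is the orthogonal projection on the range of $\Gamma$, taking a trace gives

$$\int\frac{2|\Pi\Sigma_k^{1/2}\xi|^2}{2+|\Sigma_k^{1/2}\xi|^2}\,\mu(d\xi)\le\beta r.$$

The integrand tends to 2 outside the kernel of $\Gamma$. Fatou's lemma and (2) give $2r\le\beta r$, which is false. So the sequence converges, and its limit solves the equation. $\square$

After replacing $Z_i$ by $\Sigma^{1/2}Z_i$ and $\theta$ by $\Sigma^{-1/2}\theta$, we may assume that

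$$\int\frac{2\xi\xi^T}{2+|\xi|^2}\,\mu(d\xi)=\beta I.\tag{3}$$

The prior $\gamma$ is standard normal in these coordinates. The next lemma says that it stays close to the origin in the distance $\Omega$, yet is spread out along every subspace.

**Lemma 3.** *Assume (1) and (3). If $0<2a\beta<1$, then*

$$\int e^{a\Omega}\,d\gamma\le\left(\frac{e^{2a\beta}}{\sqrt{1-2a\beta}}\right)^p.\tag{4}$$

*If $G$ is standard normal in a subspace $V$ and $b\in\mathbb R^p$, then*

$$E\exp\left(-\frac{\Omega(G+b)}{3\beta}\right)\le\left(\frac56\right)^{\dim V}.\tag{5}$$

**Proof.** We have $(1-\cos\langle\xi,v\rangle)(2+|\xi|^2)\le\langle\xi,v\rangle^2+2|\xi|^2$. So (3) yields $\Omega(v)\le\beta(|v|^2+2p)$, and (4) follows.

For (5), let $\dim V\ge1$. Write the projection of $\xi$ on $V$ as $tu$, with $t\ge0$ and $|u|=1$, and define

$$w(d\xi)=\frac{2t^2}{\beta(2+|\xi|^2)}\,\mu(d\xi).$$

By (3), $\int uu^Tdw$ is the identity of $V$, so $w$ has mass $\dim V$. For $t>0$, put $q=e^{-t^2/2}$ and

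$$k_\xi(s)=\frac{1-\cos(ts+\langle\xi,b\rangle)}{3(1-q)}.$$

Since $1-q\ge t^2/(2+t^2)$ and $t\le|\xi|$,

$$\frac{\Omega(G+b)}{3\beta}\ge\int k_\xi(\langle u,G\rangle)\,w(d\xi).$$

For $a>0$ the function $e^{a\cos x}$ has positive Fourier coefficients, and the normal characteristic function is positive. Therefore $Ee^{-k_\xi(N)}$ is largest when the phase $\langle\xi,b\rangle$ is zero. In that case $Ek_\xi(N)=1/3$ and $Ek_\xi(N)^2=(3+2q+q^2)/18\le1/3$. From $e^{-k}\le1-k+k^2/2$ we obtain $Ee^{-k_\xi(N)}\le5/6$ for every phase.

Now draw $m$ independent points from $w/\dim V$ and give each the weight $(1-\varepsilon)\dim V/m$. By the law of large numbers, Lemma 1 applies in $V$ for large $m$, with $F_j=e^{-k_{\xi_j}}$. Letting $m\to\infty$ and then $\varepsilon\to0$ proves (5), by bounded convergence. $\square$

**Proof of Proposition 1.** Let $x=((z_i,y_i))_{i\le n}$ denote the sample, let $\hat\theta(x)$ be any estimate of $\theta$, and put

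$$\Psi=\exp\big(-\Omega(\theta-\hat\theta)/(3\beta)\big).$$

With $r_{i,\theta}=(g_{i,\theta}-g_{i,0})_+$, the likelihood satisfies

$$\prod_ig_{i,\theta}\le\sum_{J\subset\{1,\dots,n\}}q_{J,\theta},\qquad q_{J,\theta}=\prod_{i\in J}r_{i,\theta}\prod_{i\notin J}g_{i,0}.$$

For fixed $x$, the term $q_{J,\theta}(x)$ depends on $\theta$ only through its projection on the span of $\{z_i:i\in J\}$. The orthogonal complement of this span has dimension at least $p-|J|$. Integrating first over the complement and using (5), we get

$$\int\Psi\,q_{J,\theta}(x)\,\gamma(d\theta)\le\left(\frac56\right)^{p-|J|}\int q_{J,\theta}(x)\,\gamma(d\theta).\tag{6}$$

Thus an observation in $J$ costs at most one dimension, however informative it is.

Integrate (6) over $x$ and sum over $J$. Since $\sum_i\int r_{i,\theta}=\Omega(\theta)/2$,

$$E\Psi\le\left(\frac56\right)^p\int\prod_i\left(1+\frac65\int r_{i,\theta}\right)\gamma(d\theta)\le\left(\frac56\right)^p\int e^{3\Omega/5}\,d\gamma.$$

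Take $\beta=1/20$. We have $\log(6/5)-0.06+\frac12\log0.94>0.0913>1/11$, so (4) gives

$$E\,e^{-20\,\Omega(\theta-\hat\theta)/3}\le e^{-p/11}.$$

Finally, choose $\hat\theta$ from a countable dense set so that it minimizes $\sum_i\int|\hat g_i-g_{i,\hat\theta}|$ to within $\varepsilon$. Then $\Omega(\theta-\hat\theta)\le2L+\varepsilon$. Let $\varepsilon\to0$. $\square$

**The lower bounds in Theorem 1.** Write $X_i=(W_i,Y_i)$ with $Y_i$ real, and put $Z_i=(1,W_i)\in\mathbb R^d$. These vectors span $\mathbb R^d$ almost surely when $n\ge d$. The images of $f$ under the shears

$$T_\theta(w,y)=\big(w,\ y+\langle\theta,(1,w)\rangle\big)$$

form a regression model with $p=d$. Let each $\hat g_i$ be $f_n$ divided by the marginal density of $W_1$ (by one if $d=1$). Then $L\le n\int|f_n-T_\theta f|$. By equivariance, the law of this integral under $T_\theta f$ does not depend on $\theta$. Proposition 1 therefore gives

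$$E\exp\left(-\frac{40n}3\int|f_n-f|\right)\le e^{-d/11}.$$

The two bounds follow from the inequalities of Jensen and Markov.

**The upper bound in Theorem 1.** Take points $a_1,\dots,a_m$ in general position such that no two different ordered $(d+2)$-tuples of distinct points are affinely equivalent. Almost every choice will do. Indeed, the affine type of a tuple is its vector of affine dependence, up to scale, and this is a rational function of the points. It depends on each of them, and no nontrivial permutation preserves it when its entries have distinct absolute values.

Let $u_j$ be the uniform density on the open ball with center $a_j$ and radius $\delta^j$, and let $f=m^{-1}\sum_ju_j$. The estimate looks for distinct labels $j_1,\dots,j_n$ such that some affine bijection takes each $X_i$ into the ball with label $j_i$. For small $\delta$ and $n\ge d+2$, at most one such list exists. If there is none, put $f_n=0$.

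Otherwise, let $\hat T$ be the affine map that takes $a_{j_i}$ to $X_i$ for the $d+1$ largest labels, let $j^*$ be the least of these labels, and put

$$f_n=\frac1m\sum_{j<j^*}\hat Tu_j.$$

This estimate is affine equivariant, and its error never exceeds 2.

With probability at least $1-n^2/m$, the observations fall in distinct balls. Then $\hat T$ differs from the identity by $O(\delta^{j^*})$, so $\int|\hat Tu_j-u_j|=O(\delta)$ for $j<j^*$. The error is then at most $(m-j^*+1)/m+O(\delta)$. Let $\delta\to0$ and then $m\to\infty$. The mean of $(m-j^*+1)/m$ tends to that of the $(d+1)$st smallest of $n$ uniform variables, which is $(d+1)/(n+1)$. $\square$

## 3. An asymptotic bound with the best constant

Let $\mathcal F$ be the class of densities whose distributional gradient is a measure $Df$ with $\int(1+|x|)\,|Df|(dx)<\infty$. It contains all compactly supported densities of bounded variation and all log-concave densities. Define

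$$c(p)=p(p+1)\left(1-2^{-1/p}\right).$$

The inequalities $1-e^{-x}\ge x/(1+x)$ and $(1+1/p)^p\ge2$ show that $p\log2\le c(p)\le p$.

**Theorem 2.** *Let $f\in\mathcal F$.*

*(i) For every sequence of translation equivariant estimates,*

$$\liminf_{n\to\infty}\,nE\int|f_n-f|\ge c(d).$$

*If $f$ is uniform on a simplex, some such sequence has $nE\int|f_n-f|\to c(d)$.*

*(ii) For every sequence of affine equivariant estimates,*

$$\liminf_{n\to\infty}\,nE\int|f_n-f|\ge c\left(\frac{d(d+3)}2\right)\ge\frac{\log2}2\,d(d+3).$$

*If $f$ is uniform on a ball and $n>d$, some such estimate has $E\int|f_n-f|\le d(d+3)/(n+1)$.*

Some values, rounded down, are listed in Table 1.

**Table 1.** Bounds on the least value of $\liminf nE\int|f_n-f|$ over $f\in\mathcal F$

| $d$ | Translation, exact | Affine, lower | Affine, upper |
|---|---|---|---|
| 1 | 1 | 1.75 | 4 |
| 2 | 1.75 | 3.88 | 10 |
| 3 | 2.47 | 6.67 | 18 |
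| 5 | 3.88 | 14.30 | 40 |
| 10 | 7.36 | 45.50 | 130 |

The lower bounds come from a statement that involves no group. Let $f_v$, $v\in\mathbb R^p$, be densities on $\mathbb R^d$ with $f_0=f$, and put $\Delta_{t,v}=(f-f_{tv})/t$. We call the family *differentiable in the sense of measures* if there are finite signed measures $\lambda_v$, linear in $v$ and nonzero for $v\ne0$, such that, as $t\downarrow0$,

$$\int\phi\,\Delta_{t,v}\to\int\phi\,d\lambda_v,\qquad\limsup\int|\Delta_{t,v}-\Delta_{t,v'}|\le|\lambda_{v-v'}|(\mathbb R^d)\tag{7}$$

for all $v,v'$ and all smooth $\phi$ of compact support. Jumps and moving supports are allowed.

**Proposition 2.** *For such a family and any sequence of estimates,*

$$\sup_S\ \liminf_{n\to\infty}\ n\max_{v\in S}E_{v/n}\int|f_n-f_{v/n}|\ge c(p),$$

*where $S$ ranges over the finite subsets of $\mathbb R^p$ and $E_{v/n}$ refers to sampling from $f_{v/n}$.*

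The proof passes to a Poisson limit. Such limits are classical for densities with jumps (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). For samples from a convex body, Marynych and Molchanov (2022) and Kabluchko, Marynych and Molchanov (2022) showed that the rescaled set of transformations compatible with the data tends to a cell of a Poisson hyperplane process. Lemma 4 is close to a formula of Kiderlen and Rataj (2018) for sets of finite perimeter. The constant $c(p)$ comes from Lemma 5, which holds for all the cells that arise here.

Write $\lambda_v(dx)=\langle z(x),v\rangle\,m(dx)$, where $m$ is a finite measure and $|z|=1$. For finite nonempty $S$, put

$$W(S)=\int\max_{v\in S}\langle z,v\rangle\,dm.$$

**Lemma 4.** *We have $\int z\,dm=0$, so that $W(S+v)=W(S)$. Moreover, $\int\max_{v\in S}\Delta_{t,v}\to W(S)$ as $t\downarrow0$.*

**Proof.** Consider vague limit points of the positive and negative parts of $\Delta_{t,v}-\Delta_{t,v'}$. By (7), their difference is $\lambda_{v-v'}$ and their total mass is at most $|\lambda_{v-v'}|(\mathbb R^d)$. So they are the positive and negative parts of $\lambda_{v-v'}$, and no mass escapes. Both parts therefore converge against all bounded continuous functions. Taking $v'=0$ and the constant function gives $\int z\,dm=0$.

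Let $(\phi_v)_{v\in S}$ be a continuous partition of unity. Then

$$\sum_v\phi_v\Delta_{t,v}\le\max_v\Delta_{t,v}\le\sum_v\phi_v\Big(\Delta_{t,v}+\sum_{v'}(\Delta_{t,v'}-\Delta_{t,v})_+\Big).$$

The integrals of the outer expressions converge to the $m$-integrals of the same expressions with $\langle z,v\rangle$ in place of $\Delta_{t,v}$. Partition $\mathbb R^d$ according to a maximizer of $\langle z(x),v\rangle$, and let the $\phi_v$ tend in $L_1(m)$ to the indicators of the parts. Both limits then tend to $W(S)$. $\square$

Let $(x_k,s_k)$ be the points of a Poisson process on $\mathbb R^d\times(0,\infty)$ with intensity $m(dx)\,ds$. Put $z_k=z(x_k)$ and

$$B=\{v\in\mathbb R^p:\langle z_k,v\rangle\le s_k\text{ for all }k\}.$$

For finite $S$,

$$P(S\subset B)=e^{-W(S\cup\{0\})}.\tag{8}$$

Since $\int z\,dm=0$ and $\lambda_v\ne0$ for $v\ne0$, the distribution of $z$ is carried by no half-space $\{\langle z,v\rangle\le0\}$. The $z_k$ are almost surely dense in its support, so $B$ contains no ray. Only finitely many $s_k$ lie in a bounded interval. Hence $B$ is a bounded polytope with the origin in its interior.

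Let $\zeta$ be uniform on $B$, and let $F_z$ be the distribution function of $\langle z,\zeta\rangle$ given $B$.

**Lemma 5.** *We have*

$$E\iint_{\mathbb R}\min\big(F_z(s),1-F_z(s)\big)\,ds\,dm\ge c(p).$$

**Proof.** We first establish the identity

$$E\iint_{\mathbb R}-F_z(s)\log F_z(s)\,ds\,dm=p.\tag{9}$$

Cutting $B$ into cones with apex at the origin gives $p=\sum_ks_kA_k/|B|$, where $A_k$ is the $(p-1)$-dimensional volume of $B\cap\{\langle z_k,v\rangle=s_k\}$. The ratio $A_k/|B|$ equals $F_{z_k}'(s_k)/F_{z_k}(s_k)$, computed for the polytope without the $k$th constraint.

Mecke's formula (Schneider and Weil, 2008, Section 3.2) states that $E\sum_{y\in\eta}h(y,\eta\setminus\{y\})=\int Eh(y,\eta)\,\Lambda(dy)$ for a Poisson process $\eta$ with intensity $\Lambda$ and any measurable $h\ge0$. Thus

$$p=E\iint_0^\infty s\,\frac{F_z'(s)}{F_z(s)}\,ds\,dm=E\iint_0^\infty-\log F_z(s)\,ds\,dm.\tag{10}$$

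Next we show that $B-\zeta$ has the same law as $B$. For fixed $v$, (8) and the translation invariance of $W$ give

$$P(v\in B,\ S\subset B-v)=P(-v\in B,\ S\subset B).$$

These inclusion events determine the law, because a convex body is the closure of its rational points. So for measurable $h\ge0$,

$$Eh(B-\zeta)=\int E\,\frac{1_{v\in B}\,h(B-v)}{|B|}\,dv=\int E\,\frac{1_{-v\in B}\,h(B)}{|B|}\,dv=Eh(B).$$

Replacing $B$ by $B-\zeta$ in the last expression of (10) changes the range of integration to $s\ge\langle z,\zeta\rangle$. Averaging over $\zeta$ then produces the factor $F_z(s)$, which proves (9).

Put $\kappa=c(p)/p$ and $\psi(u)=\min(u,1-u)+\kappa u\log u$. By (9), it remains to show that $\int\psi(F_z(s))\,ds\ge0$. Direct integration gives

$$\int_0^1\min(y^p,1-y^p)\,dy=\frac{p\,(1-2^{-1/p})}{p+1},\qquad\int_0^1-y^p\log y^p\,dy=\frac p{(p+1)^2}.\tag{11}$$

Hence $\int_0^1\psi(y^p)\,dy=0$.

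The function $\psi(u)/u$ increases from $-\infty$ on $(0,\frac12]$. It is positive on $[\frac12,1)$, since $\kappa\le1$ and $(1-u)/u>-\log u$. So $\psi(y^p)$ changes sign once, from negative to positive, at some point $y_0$.

By the Brunn–Minkowski inequality, $y=F_z(s)^{1/p}$ is concave on the range of $\langle z,\zeta\rangle$. Its inverse $s(y)$ therefore has a nondecreasing right derivative, and

$$\int\psi(F_z(s))\,ds=\int_0^1\psi(y^p)\big(s'(y)-s'(y_0)\big)\,dy\ge0.\qquad\square$$

**Proof of Proposition 2.** Let $\theta$ be uniform on a finite set $S$. Give the statistician additional variables $U_i$ such that, given $\theta$, the pairs $(X_i,U_i)$ are independent and uniform under the graph of $f_{\theta/n}$. The posterior is then uniform on

$$B_n=\{v\in S:U_i<f_{v/n}(X_i)\text{ for all }i\}.$$

For $S'\subset S$, Lemma 4 and (8) give

$$P(S'\subset B_n\mid\theta)=\left(1-\frac1n\int\max_{v\in S'\cup\{\theta\}}\Delta_{1/n,v}\right)^n\to P(S'\subset\theta+B\mid\theta),$$

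where $B$ is independent of $\theta$. By inclusion and exclusion, $B_n$ converges in law to $S\cap(\theta+B)$.

On the event $B_n=S'$, the posterior mean of $n\int|f_n-f_{\theta/n}|$ is at least

$$\int\min_{a\in\mathbb R}\ \frac1{\#S'}\sum_{v\in S'}|\Delta_{1/n,v}(x)-a|\,dx.$$

The mean deviation about a median is a fixed linear combination of order statistics, and hence of maxima over nonempty subsets. By Lemma 4, the last integral converges to

$$D(S')=\int\min_{a\in\mathbb R}\ \frac1{\#S'}\sum_{v\in S'}|\langle z,v\rangle-a|\,dm.$$

Since $D$ is translation invariant, the lower limit of $n$ times the Bayes risk is at least $ED((S-\theta)\cap B)$.

Take $S=\delta\mathbb Z^p\cap[-R,R]^p$. As $R\to\infty$, the set $(S-\theta)\cap B$ equals $\delta\mathbb Z^p\cap B$ with probability tending to one. As $\delta\to0$, the uniform law on $\delta\mathbb Z^p\cap B$ tends to that on $B$. The mean deviation of $F_z$ about its median is $\int\min(F_z,1-F_z)$. Fatou's lemma, used for each of the two limits, and Lemma 5 complete the proof. $\square$

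**The lower bounds in Theorem 2.** For an affine vector field $v(x)=Ax+b$, let $e^{sv}$ be its flow. Put $f_v=e^vf$ and

$$\lambda_v=\operatorname{div}(fv)=\langle v,Df\rangle+(\operatorname{tr}A)f\,dx.$$

This is a finite measure because $f\in\mathcal F$. For smooth $\phi$ of compact support, integration by parts gives

$$\int\phi\,(f-f_{tv})=\int_0^t\int\phi\circ e^{sv}\,d\lambda_v\,ds.$$

This proves the first part of (7), and also $\int|f-f_v|\le|\lambda_v|(\mathbb R^d)$. The second part follows because affine maps preserve the $L_1$ distance and $e^{-tv'}e^{tv}=e^{t(v-v')+O(t^2)}$.

Use the constant fields for (i), so that $p=d$. Use the fields with $A$ lower triangular for (ii), so that $p=d(d+3)/2$.

We must check that $\lambda_v\ne0$ for every nonzero field of this kind. Otherwise $f$ would be invariant under the flow. Let $v_k$ be the first component of $v$ that is not identically zero. The flow fixes the first $k-1$ coordinates and moves the $k$th with velocity $e^{sA_{kk}}v_k(x)$. So in one of the two directions of time, almost every point goes to infinity, and no density is invariant.

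Proposition 2 now applies. By equivariance, the expected error is the same at all the densities $f_v$.

**The simplex.** Let $f$ be uniform on a simplex $K$ with barycentric coordinates $\ell_0,\dots,\ell_d$. Put

$$M_j=\min_i\ell_j(X_i),\qquad M=\sum_jM_j,\qquad\alpha=1-2^{-1/d},\qquad e_j=M_j-\alpha M.$$

Let $f_n$ equal $1/|K|$ on $\{x:\ell_j(x)\ge e_j\text{ for all }j\}$ and zero elsewhere. A translation adds to the $\ell_j$ constants whose sum is zero, so $f_n$ is translation equivariant. Its error is

$$1+\Big(1-\sum_je_j\Big)_+^d-2\Big(1-\sum_j(e_j)_+\Big)_+^d=d\sum_j|e_j|+O(M^2).$$

For $a_j\ge0$ we have $P(M_j\ge a_j\text{ for all }j)=(1-\sum a_j)_+^{dn}$. So the variables $dnM_j$ converge, with all their moments, to independent standard exponential variables $\eta_0,\dots,\eta_d$.

Their sum $\eta$ has mean $d+1$ and is independent of $1-\eta_0/\eta$. The latter has distribution function $y^d$ and median $1-\alpha$. By (11),

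$$nE\int|f_n-f|\to(d+1)\,E|\eta_0-\alpha\eta|=(d+1)^2\,\frac{d\alpha}{d+1}=c(d).$$

**The ball.** Let $f$ be uniform on a ball, and let $f_n$ be uniform on the ellipsoid $\mathcal E_n$ of least volume containing the sample. This estimate is affine equivariant. The volume of $\mathcal E_n$ is at most that of the ball, so

$$E\int|f_n-f|=2P(X_{n+1}\notin\mathcal E_n).$$

By the theorem of John (1948), $\mathcal E_{n+1}$ is already the least ellipsoid of at most $d(d+3)/2$ of the $n+1$ points. Deleting any other point leaves it unchanged. By symmetry, $P(X_{n+1}\notin\mathcal E_n)\le d(d+3)/(2(n+1))$. $\square$

## 4. The Hellinger error

Up to constants, the lower bounds of Section 2 also hold for the squared Hellinger distance, which never exceeds the $L_1$ distance.

**Theorem 3.** *In the regression model of Section 2, all nonnegative estimates $\hat g_i$ satisfy*

$$\sup_\theta\ E_\theta\sum_{i=1}^n\int\left(\sqrt{\hat g_i}-\sqrt{g_{i,\theta}}\right)^2\ge\frac p{6600}.$$

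*In particular, for $n\ge d$, every nonnegative affine equivariant estimate has $E\int(\sqrt{f_n}-\sqrt f)^2\ge d/(6600n)$ at every density $f$.*

For a fixed design and a common unimodal noise density, the $\rho$-estimators of Baraud, Birgé and Sart (2017) have risk $O(p\log(en/p))$ in this loss. By Theorem 3, they are minimax to within a logarithmic factor for each such noise density and each design of full rank.

**Proof.** Put $H_i=\int(\sqrt{g_{i,\theta}}-\sqrt{g_{i,0}})^2$ and redefine $\Omega(\theta)=\sum_iH_i$. Take for $\sigma_i(\cdot\mid z)$ the squared modulus of the Fourier transform of $\sqrt{g_i(\cdot\mid z)}$, divided by $2\pi$. Then (1) and (2) hold again, and so do Lemmas 2 and 3.

On the set where $g_{i,\theta}>4g_{i,0}$, let $r_{i,\theta}=g_{i,\theta}$ and $\rho_i=0$. Elsewhere, let $r_{i,\theta}=0$ and $\rho_i=g_{i,\theta}/g_{i,0}$, with $0/0=0$. Define $q_{J,\theta}$ and $\Psi$ as before. Inequality (6) remains valid, and the likelihood equals $\sum_Jq_{J,\theta}\prod_{i\notin J}\rho_i$.

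Checking the two sets separately, we find

$$r_{i,\theta}\le4\left(\sqrt{g_{i,\theta}}-\sqrt{g_{i,0}}\right)^2,$$

$$\tfrac65r_{i,\theta}+g_{i,0}\rho_i^2\le2g_{i,\theta}-g_{i,0}+9\left(\sqrt{g_{i,\theta}}-\sqrt{g_{i,0}}\right)^2.$$

Apply the Cauchy–Schwarz inequality in $(J,x,\theta)$, and then (6) and these two bounds:

$$\begin{aligned}\big(E\sqrt\Psi\big)^2&\le\left(\sum_J\left(\tfrac56\right)^{|J|}\iint\Psi\,q_{J,\theta}\right)\left(\sum_J\left(\tfrac65\right)^{|J|}\iint q_{J,\theta}\prod_{i\notin J}\rho_i^2\right)\\&\le\left(\tfrac56\right)^p\int\prod_i(1+4H_i)\,d\gamma\int\prod_i(1+9H_i)\,d\gamma\\&\le\left(\tfrac56\right)^p\int e^{4\Omega}\,d\gamma\int e^{9\Omega}\,d\gamma.\end{aligned}$$

For $\beta=1/450$, (4) bounds the last line by $e^{-0.095p}$. Hence $Ee^{-75\,\Omega(\theta-\hat\theta)}\le e^{-p/22}$, and Jensen's inequality gives $E\Omega(\theta-\hat\theta)\ge p/1650$.

If $\hat\theta$ nearly minimizes the summed squared Hellinger distance to the $\hat g_i$, then $\Omega(\theta-\hat\theta)$ exceeds four times the loss by at most an arbitrarily small amount. This proves the first statement. The second follows from the shears used in Section 2. $\square$
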